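# Generalized equilibrium problems and Lipschitz extension into the dual of the disc algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every Lipschitz mapping from a subset of a Hilbert space into $L^1/H^1_0$, the dual of the disc algebra, or the dual of $H^\infty$ extends to the whole Hilbert space, and that the Lipschitz constant grows by at most an absolute factor. The same holds, with a factor depending on the domain, for 2-uniformly smooth Banach spaces and for metric spaces of Markov type 2. We also show that $L^1/H^1_0$ has metric Markov cotype 2, a nonlinear strengthening of Bourgain's cotype 2 theorem. For 2-uniformly smooth domains, the extension is a limit of solutions of generalized equilibrium problems on simplices. Their skew-symmetric bifunctions are built with the help of the corona theorem.

**Keywords:** generalized equilibrium problem; skew-symmetric bifunction; Lipschitz extension; metric Markov cotype; disc algebra

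## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space, and let $G,\xi:K\times K\to\mathbb R$. The generalized equilibrium problem (GEP) asks for $\mu\in K$ with

$$G(\mu,\nu)+\xi(\nu,\mu)-\xi(\mu,\mu)\ge0\quad\text{for all }\nu\in K.\tag{1.1}$$

The case $\xi=0$ is the problem of Blum and Oettli [2]. The bifunction $\xi$ is called skew-symmetric if

$$\Delta_\xi(\mu,\nu):=\xi(\mu,\mu)-\xi(\mu,\nu)+\xi(\nu,\nu)-\xi(\nu,\mu)\ge0\quad\text{for all }\mu,\nu\in K.\tag{1.2}$$

Farid et al. [1] studied (1.1) in 2-uniformly convex, uniformly smooth spaces, together with a Lipschitz operator defined only on $K$. By adding two instances of (1.1) and using (1.2), they showed that the resolvent is of firmly nonexpansive type. We ask whether a quantitative form of (1.2) can take the place of uniform convexity. We study this for the problem of extending a mapping that is given only on a subset.

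For a metric space $\mathcal M$ and a Banach space $Z$, let $e(\mathcal M,Z)$ be the infimum of those $\lambda$ for which every 1-Lipschitz mapping from a subset of $\mathcal M$ into $Z$ has a $\lambda$-Lipschitz extension to $\mathcal M$. Kirszbraun [3] proved that $e=1$ between Hilbert spaces. Maurey [4] proved that *linear* operators extend from subspaces of a space of type 2 into any space of cotype 2.

In 1992, Ball [5] proved that $e(\mathcal M,Z)<\infty$ if $\mathcal M$ has Markov type 2 and $Z$ is 2-uniformly convex. Naor et al. [6] showed that all 2-uniformly smooth spaces have Markov type 2. Mendel and Naor [7] developed metric Markov cotype as the condition on the target. Using a construction of Kalton [8], they also exhibited a subspace $Z$ of $\ell_1$ with $e(\ell_2,Z)=\infty$. Thus cotype 2 is not enough for nonlinear extension.

In 2026, Naor [9] settled Ball's problem for the target $L^1$ by a factorization argument, and [10] proved that $\ell_1$ has metric Markov cotype 2.

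Let $\mathcal A$ be the disc algebra and put $Y=L^1/H^1_0$. Bourgain [11] proved that $Y$, $\mathcal A^*$ and $(H^\infty)^*$ have cotype 2; see [12] for a survey and [13] for a recent noncommutative version. Linear operators from subspaces of type 2 spaces into these spaces therefore extend. The nonlinear theorems above do not apply to them. They are not reflexive, and they are not isomorphic to complemented subspaces of Banach lattices, since they lack local unconditional structure [14].

We prove that, for an absolute constant $C$ and every metric space $\mathcal M$ with Markov type 2 constant $M_2(\mathcal M)$,

$$e(\mathcal M,Z)\le C\,M_2(\mathcal M)\quad\text{for } Z=Y,\ \mathcal A^*,\ (H^\infty)^*.$$

To our knowledge, finiteness was not known even for $\mathcal M=\ell_2$. The proof does not use Bourgain's theorem, and it implies that theorem (Remark 3.1).

The main step is Theorem 2.1. For finitely many points of $Y$, it gives a nonlinear center $b(\mu)$ and a bifunction $\xi$ on the simplex with $\Delta_\xi(\mu,\nu)\ge\|b(\mu)-b(\nu)\|^2$.

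Several ingredients have a history. Minimax proofs of extension theorems go back to Minty [15] and Ball [5]. Joint estimation of location and scale is due to Huber [16]. We credit to [10] the idea of paying for the increments of a nonlinear center with a convex potential. Regular majorants and analytic cut-off functions are the tools of Bourgain and Kislyakov [11, 12]. What we add is an integrability estimate for the optimal scale (Lemma 2.9) and a nongradient monotone operator that controls a reference weight (Step 2 of Theorem 2.1).

## 2 Preliminaries

The letter $C$ denotes absolute constants. Integrals are over the circle $\mathbb T$ with normalized measure. The space $H^1_0$ consists of the $H^1$ functions vanishing at the origin, and $[f]$ is the class of $f\in L^1$ in $Y$. We have $Y^*=H^\infty$ under the pairing $\int fU$. By the F. and M. Riesz theorem, $Y$ is a norm-one complemented subspace of $\mathcal A^*$.

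A real Banach space $X$ is 2-uniformly smooth if and only if there is $c>0$ with

$$\|(1-t)f+tg\|^2\le(1-t)\|f\|^2+t\|g\|^2-c\,t(1-t)\|f-g\|^2\tag{2.1}$$

for all $f,g\in X^*$ and $t\in[0,1]$. One may take $c=1$ for Hilbert spaces and $c=1/(p-1)$ for $X=L^p$, $2\le p<\infty$ [17].

Let $A=(a_{ij})$ be a finite stochastic matrix, reversible with respect to a probability vector $\pi$. For points $y_i$ of a metric space, put $\mathcal E_s(y)=\sum_{i,j}\pi_i(A^s)_{ij}d(y_i,y_j)^2$. The space has *Markov type 2* with constant $M_2$ if always $\mathcal E_t(y)\le M_2^2\,t\,\mathcal E_1(y)$. It has *metric Markov cotype 2* with constant $N_2$ if, for all $A,\pi,y$ and integers $t\ge1$, there are points $z_i$ with

$$\sum_i\pi_id(y_i,z_i)^2+t\,\mathcal E_1(z)\le\frac{N_2^2}{t}\sum_{s=1}^t\mathcal E_s(y).\tag{2.2}$$

**Lemma 2.1** ([18]) *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $H:K\times K\to\mathbb R$ be continuous, convex in its second variable, and zero on the diagonal. Then some $\mu\in K$ satisfies $H(\mu,\nu)\ge0$ for all $\nu\in K$.*

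**Lemma 2.2** ([7, Theorem 1.11]) *Let $\mathcal M$ have Markov type 2, and let a Banach space $Z$ have metric Markov cotype 2. Every 1-Lipschitz mapping from a finite subset of $\mathcal M$ into $Z$ extends to any larger finite subset with Lipschitz constant at most $CM_2(\mathcal M)N_2(Z)$.*

**Lemma 2.3** ([19]) *A bounded sequence in $L^1$ has a subsequence all of whose further subsequences have Cesàro means converging a.e. to the same integrable function.*

If a bounded sequence in $H^1_0$ converges a.e., its limit belongs to $H^1_0$. Indeed, the sequence converges in $H^{1/2}$, the limit is integrable, and Smirnov's theorem applies.

**Lemma 2.4** (Corona theorem, [20, 21]) *Let $f_1,\dots,f_m\in H^\infty$ satisfy $e^{-2}\le\sum_l|f_l|^2\le1$ in the disc. There are $g_l\in H^\infty$ with $\sum_lf_lg_l=1$ and $\sum_l|g_l|^2\le C$, where $C$ does not depend on $m$.*

Let $M$ be the uncentered Hardy–Littlewood maximal operator, and let $c_M$ be its norm on $L^2$. Let $F^\#$ be the sharp maximal function of $F$. Define the convex cone

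$$\mathcal R=\{u\in L^2:\ u\ge0,\ Mu\le2c_Mu\ \text{a.e.}\}.$$

Each nonzero $u\in\mathcal R$ is bounded below by a positive constant.

**Lemma 2.5** ([22, Chapter 7])

(i) *Each $f\in L^2$ has a majorant $u\in\mathcal R$ with $\|u\|_2\le2\|f\|_2$.*

(ii) *Let $0\ne u\in\mathcal R$ and $W=u^{-2}$. For integrable $f,F\ge0$ with $\int F^6W<\infty$,*
$$\int(Mf)^3W\le C\int f^3W,\qquad\int F^6W\le C\int\big(F^\#+\|F\|_1\big)^6W.$$

For (i), take $u=\sum_{l\ge0}(2c_M)^{-l}M^l|f|$. In (ii), the weight $W$ has Muckenhoupt $A_3$ constant at most $4c_M^2$, and the inequalities are those of Muckenhoupt and Fefferman–Stein. On the circle, the term $\|F\|_1$ accounts for the levels below the mean of $F$.

Next we prove two lemmas on analytic functions. From now on, $K$ is the simplex of probability vectors in $\mathbb R^n$, its vertices are $\delta_1,\dots,\delta_n$, and $K^\circ$ is the set of its points with all coordinates positive.

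**Lemma 2.6** *Let $\mu\in K^\circ$ and $0<\eta\le1$. Let $\tau_j\ge0$ be measurable, with $\sum_j\mu_j\log(1+\tau_j)\le\eta$ a.e. There are $\phi_j\in H^\infty$ such that*

$$\sum_j\mu_j\phi_j=1,\qquad\sum_j\mu_j\big(|\phi_j-1|^2+\tau_j|\phi_j|^2\big)\le C\eta\quad\text{a.e.}$$

*Proof* Let $F_j$ be outer, with $|F_j|^2=(1+\tau_j)^{-1}$ on $\mathbb T$. By Jensen's inequality, $\Sigma:=\sum_j\mu_j|F_j|^2$ lies in $[e^{-\eta},1]$ in the disc and a.e. on $\mathbb T$.

Put $N=\lceil1/\eta\rceil$. For $J=(j_1,\dots,j_N)$, let $\mu_J=\prod_l\mu_{j_l}$ and $F_J=\prod_lF_{j_l}$. Then $\sum_J\mu_J|F_J|^2=\Sigma^N\in[e^{-2},1]$. Lemma 2.4 gives $G_J\in H^\infty$ with

$$\sum_J\mu_JF_JG_J=1,\qquad\sum_J\mu_J|G_J|^2\le C.$$

After averaging over permutations, we may assume that $G_J$ is symmetric in $J$. Define $\phi_j$ by $\mu_j\phi_j=\sum_{J:\,j_1=j}\mu_JF_JG_J$. Then $\sum_j\mu_j\phi_j=1$.

Fix a boundary point and let $\tilde\mu_j=\mu_j|F_j|^2/\Sigma$. With respect to $\tilde\mu^{\otimes N}$, the complex measure $(\mu_JF_JG_J)_J$ has a density $\Theta$ with

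$$\mathbb E\Theta=1,\qquad\mathbb E|\Theta|^2=\Sigma^N\sum_J\mu_J|G_J|^2\le C.$$

The conditional expectation of $\Theta$ given $j_l$ is $\vartheta_{j_l}$, where $\vartheta_j=\Sigma\phi_j/|F_j|^2$. The $N$ variables $\vartheta_{j_l}-1$ are projections of $\Theta$ onto mutually orthogonal subspaces. Hence $\mathbb E|\vartheta-1|^2\le C/N\le C\eta$, so

$$\Sigma\sum_j\mu_j(1+\tau_j)|\phi_j|^2=\mathbb E|\vartheta|^2\le1+C\eta.$$

The assertion follows from $\Sigma\ge e^{-\eta}$ and $\sum_j\mu_j|\phi_j|^2=1+\sum_j\mu_j|\phi_j-1|^2$. □

**Lemma 2.7** *Let $k\in H^1_0$, let $g=\operatorname{dist}(k,[0,\infty))$ pointwise on $\mathbb T$, and let $0\ne u\in\mathcal R$. Then*

$$\int|k|^2u^{-2}\le C\int g^2u^{-2}.$$

*Proof* Choose $u_1\in\mathcal R$ with $u_1\ge|k|^{1/2}$. By replacing $u$ with $u+\varepsilon u_1$ and then letting $\varepsilon\downarrow0$, we may assume that the left side is finite.

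For $\arg\zeta\in[-\pi,\pi]$, define

$$H(\zeta)=|\zeta|^{2/3}\cos\big(\tfrac23(\pi-|\arg\zeta|)\big).$$

This function is harmonic off $[0,\infty)$. Near the positive axis it is the maximum of two harmonic functions, and its circular means about $0$ are positive. So $H$ is subharmonic.

Moreover, $H(\zeta)\ge-\frac12|\zeta|^{2/3}$, with equality on $[0,\infty)$. By continuity and homogeneity, for each $\eta\in(0,1)$ there is $C_\eta$ with

$$2H(\zeta)\le-(1-\eta)|\zeta|^{2/3}+C_\eta\operatorname{dist}(\zeta,[0,\infty))^{2/3}.$$

Write $P_z$ for the Poisson integral at $z$, and put $F=|k|^{1/3}$. The inequality $H(k(z))\le P_z[H\circ k]$ gives

$$(1-\eta)P_z[F^2]\le|k(z)|^{2/3}+C_\eta P_z[g^{2/3}].\tag{2.3}$$

Since $|k(z)|^{1/3}\le P_z[F]$, we obtain

$$P_z\big[(F-P_z[F])^2\big]\le\eta P_z[F^2]+C_\eta P_z[g^{2/3}].$$

Each arc $I$ has an associated point $z_I$ whose Poisson kernel is at least $1_I/(C|I|)$ and for which $P_{z_I}[f]\le C\inf_IMf$ whenever $f\ge0$. Using these points, and also (2.3) with $z=0$ and $\eta=1/2$, we get

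$$\big(F^\#+\|F\|_1\big)^2\le C\eta\,M(F^2)+C'_\eta\,M(g^{2/3}).$$

Lemma 2.5(ii) now yields

$$\int|k|^2u^{-2}\le C\eta^3\int|k|^2u^{-2}+C''_\eta\int g^2u^{-2}.$$

Choose $\eta$ with $C\eta^3\le1/2$. □

We now introduce a scalar loss function. For $r\in\mathbb C$, $v>0$ and $|V|<1$, put

$$t=\frac{|r|}{v},\qquad U=\frac{\bar r}{v+|r|},\qquad\beta(V)=-|V|-\log(1-|V|),$$

$$\rho(r,v)=|r|-v\log(1+t)=\max_{|V|<1}\{\operatorname{Re}(Vr)-v\beta(V)\}.\tag{2.4}$$

The maximum is attained at $V=U$. The function $\rho$ is convex and continuously differentiable, and it is strictly convex in $r$. Its differential is $\operatorname{Re}(U\,dr)-\beta(U)\,dv$, and $\max\{0,|r|/2-v\}\le\rho\le|r|$.

We have $\beta(U)=\log(1+t)-t/(1+t)$. Writing $x=t^2/(1+t)$, elementary calculus gives

$$r=v(1+t)\bar U,\qquad Ur=vx,\qquad|U|^2\le2\beta(U),\qquad\log(1+t^2)\le4\beta(U),\qquad\beta(U)\le\min\{x,\sqrt x\}.\tag{2.5}$$

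The gradient of $\beta$ at $U$ acts by $V\mapsto\operatorname{Re}(Vr/v)$. The Hessian of $\beta$ has norm at most $4(1+t)^2$ on the disc of radius $1/(2+2t)$ about $U$. Apply (2.4) to another pair $(r',v')$ with the test point $U+V$, where $|V|=\varepsilon/(1+t)$ and the argument of $V$ is chosen optimally. This gives

$$\rho(r',v')-\operatorname{Re}(Ur')+v'\beta(U)\ge\frac{\varepsilon}{1+t}\Big|r'-\frac{v'}{v}r\Big|-2\varepsilon^2v'\qquad(0\le\varepsilon\le\tfrac12).\tag{2.6}$$

Fix $y_1,\dots,y_n\in Y$, not all equal, and let $d_{ij}=\|y_i-y_j\|$. Choose $g_{ij}=-g_{ji}\in L^1$ with $[g_{ij}]=y_j-y_i$ and $\|g_{ij}\|_1\le2d_{ij}$. By Lemma 2.5(i), choose $u_{ij}=u_{ji}\in\mathcal R$ with

$$|g_{ij}|\le u_{ij}^2,\qquad\|u_{ij}\|_2^2\le8d_{ij}.$$

For $\mu\in K$, define

$$\sigma_i=\sum_j\mu_jd_{ij},\quad\sigma=\sum_i\mu_i\sigma_i,\quad h_i=\sum_j\mu_ju_{ij},\quad h=\sum_i\mu_ih_i,\quad w=h^2.$$

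Then $h_i,h\in\mathcal R$, and

$$\sigma\le2\sigma_i,\qquad\|h_i\|_2^2\le8\sigma_i,\qquad\|w\|_1\le8\sigma.\tag{2.7}$$

Call $(r_1,\dots,r_n,v)\in(L^1)^{n+1}$ *admissible* if $v>0$ a.e. and the element

$$b=y_j-[r_j]$$

does not depend on $j$. For $\mu\in K^\circ$ and a parameter $0<\kappa\le1/5$, consider

$$\mathcal J_\mu(r,v)=\sum_j\mu_j\int\rho(r_j,v)+\kappa\int\Big(v-w-w\log\frac vw\Big).$$

We write $t_j,U_j,x_j$ for the quantities attached to $(r_j,v)$ above. We also put $\beta_j=\beta(U_j)$ and $E_j=\int\rho(r_j,v)$.

**Lemma 2.8** *The functional $\mathcal J_\mu$ has a unique admissible minimizer. It satisfies*

$$U_j\in H^\infty,\qquad\sum_j\mu_jU_j=0,\qquad\sum_j\mu_j\beta_j=\kappa\Big(1-\frac wv\Big),\tag{2.8}$$

*and, with $C_\kappa$ depending only on $\kappa$,*

$$\sum_j\mu_jE_j\le\sigma,\qquad\|v\|_1+\sum_j\mu_j\|y_j-b\|\le C_\kappa\sigma,\qquad0\le E_j\le\|y_j-b\|.\tag{2.9}$$

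*Proof* Choose $i$ with $\sigma_i\le\sigma$. Taking $v=w$ and nearly minimal representatives $r_j$ of $y_j-y_i$ shows that $\inf\mathcal J_\mu\le\sigma$.

Both integrands are nonnegative, and the second is at least $v/2-w$. Together with $\rho\ge|r|/2-v$ and (2.7), this bounds $\|v\|_1+\sum_j\mu_j\|r_j\|_1$ by $C_\kappa\sigma$ whenever $\mathcal J_\mu\le2\sigma$.

By Lemma 2.3 and convexity, some minimizing sequence converges a.e. The conditions $r_j-r_1-g_{1j}\in H^1_0$ pass to the limit. Fatou's lemma shows that the limit has $v>0$ a.e. and is a minimizer. Strict convexity of the second integrand determines $v$, and strict convexity of $\rho(\cdot,v)$ then determines the $r_j$.

The three assertions of (2.8) come from three variations: adding an element of $H^1_0$ to one $r_j$, adding the same element of $L^1$ to all $r_j$, and multiplying $v$ by $1+\varepsilon f$ with $f$ real and bounded. Dominated convergence applies because $|U_j|\le1$ and $v\beta_j\le|r_j|$. Finally, $r_j$ minimizes $\int\rho(\cdot,v)$ in its class, so $E_j\le\|y_j-b\|$. □

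From now on, $r_j,v,b,E_j$ refer to this minimizer. By (2.5) and (2.8), we have $\sum_j\mu_j|U_j|^2\le2\kappa$ and $\sum_j\mu_j\log(1+t_j^2)\le4\kappa$.

Suppose that $\phi_j$ are supplied by Lemma 2.6 with $\eta\le5\kappa$ and $\tau_j\ge t_j^2$. Since $\sum_j\mu_j\bar U_j=0$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_j\mu_j\phi_jr_j\Big|=v\,\Big|\sum_j\mu_j(\phi_j-1+t_j\phi_j)\bar U_j\Big|\le C\kappa v.\tag{2.10}$$

Also, if $f_1,\dots,f_n\in L^1$ all represent the same class in $Y$, then $\sum_j\mu_j\phi_jf_j$ represents that class. This holds because $H^\infty H^1_0\subset H^1_0$.

**Lemma 2.9** *There is an absolute choice of $\kappa\in(0,1/5]$ for which $\int v^2/w\le C\sigma$ for every $\mu\in K^\circ$.*

*Proof* Until $\kappa$ is chosen, the constants $C$ below are independent of $\kappa$. Fix $i$, choose $u_*\in\mathcal R$ with $u_*\ge\sqrt v$, and let $\varepsilon>0$. Put

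$$a=\frac4\kappa(h_i+h)+\varepsilon u_*\in\mathcal R,\qquad p_j=\frac{u_{ij}}a,\qquad I=\int\frac{v^2}{a^2}<\infty.$$

Then $\sum_j\mu_jp_j\le\kappa/4$. With $\tau_j=t_j^2+p_j^4$, we have $\log(1+\tau_j)\le4\beta_j+4p_j$. So Lemma 2.6 applies with $\eta=5\kappa$. Define

$$q=\sum_j\mu_j\phi_j(r_j-g_{ij}).$$

Each $r_j-g_{ij}$ represents $y_i-b$, and hence so does $q$. By (2.10), $|g_{ij}|\le a^2p_j^2$ and Lemma 2.6,

$$|q|\le C\kappa v+Ca^2.$$

The function $k_j=U_j(r_j-g_{ij}-q)$ belongs to $H^1_0$, and $U_jr_j=vx_j\ge0$. Apply Lemma 2.7 to $k_j$ with $u=a+u_{ij}=a(1+p_j)$. We obtain

$$\int\frac{v^2x_j^2}{a^2(1+p_j)^2}\le C\int\frac{|U_j|^2(|g_{ij}|^2+|q|^2)}{(a+u_{ij})^2}\le Cd_{ij}+C\int\frac{|U_j|^2|q|^2}{a^2}.$$

Averaging over $j$ and using $\sum_j\mu_j|U_j|^2\le2\kappa$ gives

$$\int\frac{v^2}{a^2}\sum_j\frac{\mu_jx_j^2}{(1+p_j)^2}\le C\sigma_i+C\|a\|_2^2+C\kappa^3I.\tag{2.11}$$

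Next we bound the left side from below. We have

$$\beta_j\le\frac{2x_j}{1+p_j}+p_j.$$

For $p_j\le1$, this follows from $\beta_j\le x_j$. For $p_j>1$, it follows from $\beta_j\le\sqrt{x_j}$ and the arithmetic–geometric mean inequality.

Where $v\ge2w$, (2.8) gives $\sum_j\mu_j\beta_j\ge\kappa/2$. There $\sum_j\mu_jx_j/(1+p_j)\ge\kappa/8$, so the sum in (2.11) is at least $\kappa^2/64$. Where $v<2w$, we have $v^2/a^2\le4a^2$. Therefore

$$\kappa^2I\le C\sigma_i+C\|a\|_2^2+C\kappa^3I.$$

Fix $\kappa$ so that $C\kappa\le1/2$, and let $\varepsilon\downarrow0$. By (2.7),

$$\int\frac{v^2}{(h_i+h)^2}\le C(\sigma_i+\sigma).$$

Average over $i$. Jensen's inequality gives $\sum_i\mu_i(h_i+h)^{-2}\ge1/(4w)$, which completes the proof. □

We keep this value of $\kappa$. When comparing $\mu$ with a second vector $\nu$, we mark the quantities belonging to $\nu$ with a prime. For $\theta>0$, let $K_\theta=\{\mu\in K:\mu_j\ge\theta\text{ for all }j\}$.

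**Lemma 2.10** *The mapping $\mu\mapsto E=(E_j)$ is continuous on $K^\circ$. For each $\theta>0$ there is $\delta>0$ with the following property. If $\mu,\nu\in K_\theta$ and $\|\mu-\nu\|_1\le\delta$, then $\sigma/2\le\sigma'\le2\sigma$, and there is a number $\mathcal D\ge0$ such that*

$$\langle E-E',\nu-\mu\rangle\ge\frac\kappa2\mathcal D-\|h'-h\|_2^2,\tag{2.12}$$

$$\|b'-b\|^2+\langle E-E',\nu\rangle^2\le C\sigma\mathcal D.\tag{2.13}$$

*Proof* Take $\delta$ so small that $\sigma/2\le\sigma'\le2\sigma$ and $|w'-w|\le w/4$ a.e. This is possible because all ratios $\nu_j/\mu_j$ are close to $1$. Define

$$D_j=\int\big[\rho(r_j',v')-\operatorname{Re}(U_jr_j')+v'\beta_j\big]\ge0,\qquad D=\sum_j\mu_jD_j.$$

Define $D'$ by exchanging the roles of $\mu$ and $\nu$. Since $[r_j'-r_j]=b-b'$,

$$D_j=E_j'-E_j-\operatorname{Re}\langle b-b',U_j\rangle+\int(v'-v)\beta_j.\tag{2.14}$$

It follows from (2.8) that

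$$D=\langle E'-E,\mu\rangle+\kappa\int(v'-v)\Big(1-\frac wv\Big),\qquad D'=\langle E-E',\nu\rangle+\kappa\int(v-v')\Big(1-\frac{w'}{v'}\Big).\tag{2.15}$$

Adding these identities gives

$$\langle E-E',\nu-\mu\rangle=D+D'+\kappa\int\Big[w\frac{(v'-v)^2}{vv'}-(w'-w)\frac{v'-v}{v'}\Big].$$

The expression in brackets is at least

$$\frac w2\,\frac{(v'-v)^2}{vv'}-\frac{(w'-w)^2}{w}.$$

Where $v'\ge v/2$, this follows from the arithmetic–geometric mean inequality. Where $v'<v/2$, it follows from $|w'-w|\le w/4$. Also $(w'-w)^2/w\le5(h'-h)^2$. Hence (2.12) holds with

$$\mathcal D=D+D'+\Lambda,\qquad\Lambda=\int w\frac{(v'-v)^2}{vv'}.$$

By (2.9), $E$ is bounded on $K^\circ$. So (2.12) shows that $\mathcal D/\sigma$ is uniformly small on $K_\theta$ when $\delta$ is small. In particular, we may assume $\mathcal D\le\sigma$.

Lemma 2.9, applied to both $\mu$ and $\nu$, gives

$$\|v'-v\|_1\le\Lambda^{1/2}\Big(\int\frac{vv'}w\Big)^{1/2}\le C(\sigma\mathcal D)^{1/2}.\tag{2.16}$$

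By (2.8), $0\le1-w'/v'\le1$. Thus (2.15) yields $|\langle E-E',\nu\rangle|\le D'+\|v'-v\|_1\le C(\sigma\mathcal D)^{1/2}$.

To estimate $b'-b$, apply Lemma 2.6 with $\tau_j=t_j^2$ and $\eta=4\kappa$. Put $f_j=r_j'-(v'/v)r_j$. The class $b-b'$ is represented by

$$\sum_j\mu_j\phi_j(r_j'-r_j)=\sum_j\mu_j\phi_jf_j+\frac{v'-v}v\sum_j\mu_j\phi_jr_j.\tag{2.17}$$

By (2.10) and (2.16), the last term has $L^1$ norm at most $C(\sigma\mathcal D)^{1/2}$.

Let $\gamma_j=(1+t_j)|\phi_j|$. Then $\sum_j\mu_j\gamma_j^2\le C$, so $\gamma_j\le C\theta^{-1/2}$. For $0<\lambda\le\theta^{1/2}/(2C)$, we may use (2.6) pointwise with $\varepsilon=\lambda\gamma_j$. Together with (2.9), this gives

$$D\ge\lambda\int\sum_j\mu_j|\phi_jf_j|-C\lambda^2\sigma.$$

For small $\delta$, the choice $\lambda=(\mathcal D/\sigma)^{1/2}$ is allowed; if $\mathcal D=0$, let $\lambda\downarrow0$. So the first term on the right of (2.17) also has norm at most $C(\sigma\mathcal D)^{1/2}$. This proves (2.13).

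Finally, (2.14) and $\beta_j\le1/\theta$ give

$$|E_j'-E_j|\le\|b'-b\|+\frac{D+\|v'-v\|_1}{\theta}.$$

The right side tends to $0$ as $\nu\to\mu$, which proves continuity. □

We can now construct the bifunction.

**Theorem 2.1** *There is an absolute constant $C_0>0$ with the following property. Given $y_1,\dots,y_n\in Y$ and $\varepsilon>0$, there are a mapping $B:K\to Y$ and a continuous bifunction $\xi:K\times K\to\mathbb R$, linear in its first variable, such that:*

(i) *$\Delta_\xi(\mu,\nu)\ge\|B(\mu)-B(\nu)\|^2$ for all $\mu,\nu\in K$;*

(ii) *$\|B(\delta_i)-y_i\|\le\varepsilon$ for all $i$;*

(iii) *$\xi(\delta_i,\delta_i)-\xi(\delta_j,\delta_i)\le C_0\|y_i-y_j\|^2+\varepsilon$ for all $i,j$.*

*Proof* If all $y_i$ are equal, take $B$ constant and $\xi=0$. Otherwise we use the construction above.

*Step 1.* Let $L\ge1$ be an absolute constant to be chosen. On $K^\circ$, define

$$s=(L+1)\sigma-\langle E,\mu\rangle,\qquad S_1(\mu)=-sE\in\mathbb R^n.$$

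By (2.9), $L\sigma\le s\le(L+1)\sigma$. Let $\mu,\nu$ be as in Lemma 2.10, and put $\alpha=\langle E,\nu-\mu\rangle$ and $\omega=\langle E-E',\nu\rangle$. Then

$$s-s'=\alpha-\omega-(L+1)(\sigma'-\sigma).$$

Consequently $(s-s')\alpha\ge-\omega^2-(L+1)^2(\sigma'-\sigma)^2$. By (2.12),

$$\begin{aligned}
\langle S_1(\nu)-S_1(\mu),\nu-\mu\rangle&=s'\langle E-E',\nu-\mu\rangle+(s-s')\alpha\\
&\ge\frac{L\kappa}4\sigma\mathcal D-\omega^2-2(L+1)\sigma\|h'-h\|_2^2-(L+1)^2(\sigma'-\sigma)^2.
\end{aligned}$$

In view of (2.13), we can fix $L$ so that

$$\langle S_1(\nu)-S_1(\mu),\nu-\mu\rangle\ge\|b'-b\|^2-C\big[(\sigma'-\sigma)^2+\sigma\|h'-h\|_2^2\big].\tag{2.18}$$

*Step 2.* We construct a monotone operator that pays for the error in (2.18). Consider the polynomials

$$\Psi_i(\mu)=\sigma_i^2+\big(\sigma_i+\|h_i\|_2^2\big)^2.$$

Since $\sigma_i$ and $h_i$ are linear in $\mu$, their Taylor remainders on $K$ satisfy

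$$R_i(\nu,\mu):=\Psi_i(\nu)-\Psi_i(\mu)-\langle\nabla\Psi_i(\mu),\nu-\mu\rangle\ge(\sigma_i'-\sigma_i)^2+2\sigma_i\|h_i'-h_i\|_2^2.$$

Define $S_2(\mu)_j=\sum_i\mu_i\,\partial_j\Psi_i(\mu)-\Psi_j(\mu)$. Then

$$\sum_i\mu_i\Psi_i(\nu)-\sum_i\nu_i\Psi_i(\mu)=\langle S_2(\mu),\nu-\mu\rangle+\sum_i\mu_iR_i(\nu,\mu).$$

The left side is antisymmetric in $(\mu,\nu)$. Adding the identity with $\mu$ and $\nu$ exchanged, we obtain

$$\langle S_2(\nu)-S_2(\mu),\nu-\mu\rangle=\sum_i\mu_iR_i(\nu,\mu)+\sum_i\nu_iR_i(\mu,\nu).$$

Since $d_{ij}$ and $u_{ij}$ are symmetric,

$$\sigma'-\sigma=\sum_i(\mu_i+\nu_i)(\sigma_i'-\sigma_i),\qquad h'-h=\sum_i(\mu_i+\nu_i)(h_i'-h_i).$$

The Cauchy–Schwarz inequality and (2.7) therefore give

$$\langle S_2(\nu)-S_2(\mu),\nu-\mu\rangle\ge\tfrac12\big[(\sigma'-\sigma)^2+\min\{\sigma,\sigma'\}\|h'-h\|_2^2\big].\tag{2.19}$$

*Step 3.* Put $S=S_1+C_1S_2$, where $C_1$ is a sufficiently large absolute constant. By (2.18) and (2.19),

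$$\langle S(\nu)-S(\mu),\nu-\mu\rangle\ge\|b(\nu)-b(\mu)\|^2\tag{2.20}$$

for all sufficiently close $\mu,\nu\in K_\theta$.

For arbitrary $\mu,\nu\in K^\circ$, divide the segment joining them into $N$ equal parts, with $N$ large and division points $\mu^0,\dots,\mu^N$. Then

$$\langle S(\nu)-S(\mu),\nu-\mu\rangle=N\sum_{l=1}^N\langle S(\mu^l)-S(\mu^{l-1}),\mu^l-\mu^{l-1}\rangle\ge N\sum_{l=1}^N\|b(\mu^l)-b(\mu^{l-1})\|^2.$$

Hence (2.20) holds throughout $K^\circ$.

*Step 4.* Let $\mu\to\delta_i$ in $K^\circ$. Then $\sigma\to0$, so (2.9) gives $b(\mu)\to y_i$ and $S_1(\mu)\to0$. Both $\Psi_i$ and $\nabla\Psi_i$ vanish at $\delta_i$. Therefore

$$S_2(\delta_i)_i=0,\qquad-S_2(\delta_i)_j=\Psi_j(\delta_i)\le82d_{ij}^2.$$

For small $\eta>0$, let $\hat\mu=(1-\eta)\mu+\eta(1/n,\dots,1/n)$, and define

$$B(\mu)=b(\hat\mu),\qquad\xi(\nu,\mu)=\langle S(\hat\mu),\nu\rangle.$$

Lemma 2.10 shows that $\xi$ is continuous. Since $\Delta_\xi(\mu,\nu)=\langle S(\hat\nu)-S(\hat\mu),\nu-\mu\rangle$, assertion (i) follows from (2.20). Assertions (ii) and (iii) hold with $C_0=82C_1$ when $\eta$ is small enough. □

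The last lemma of this section passes from finite sets to arbitrary ones.

**Lemma 2.11** *Let $\mathcal M$ be a metric space and $\lambda>0$. Suppose that, for all finite sets $\Omega\subset\Omega'\subset\mathcal M$ and every $\varepsilon>0$, each 1-Lipschitz mapping $\Omega\to Y$ is within $\varepsilon$ on $\Omega$ of a $\lambda$-Lipschitz mapping $\Omega'\to Y$. Then $e(\mathcal M,Z)\le\lambda$ for $Z=Y$, $\mathcal A^*$ and $(H^\infty)^*$.*

*Proof* First let $Z=\mathcal A^*$ or $Z=(H^\infty)^*=Y^{**}$. Every finite-dimensional subspace of $Z$ admits linear maps into $Y$, of norm at most $1+\varepsilon$, that approximate its inclusion into $Z$ in the pointwise weak\* topology. For $\mathcal A^*$, use the Fejér means. For $Y^{**}$, use the principle of local reflexivity.

Let $f$ be a 1-Lipschitz mapping from a nonempty subset of $\mathcal M$ into $Z$. Restrict $f$ to finite sets containing a fixed base point, compose with these linear maps, and apply the hypothesis. We obtain a net of mappings on finite sets exhausting $\mathc M$, and this net is pointwise bounded. Take a pointwise weak\* cluster point. It extends $f$, and it is $\lambda$-Lipschitz because the norm is weak\* lower semicontinuous.

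For $Z=Y$, compose the extension into $\mathcal A^*$ with the norm-one projection onto $Y$. □

## 3 Main result

We first obtain the extension directly from GEP (1.1).

**Theorem 3.1** *Let $X$ be a 2-uniformly smooth real Banach space satisfying (2.1) with constant $c$. Let $Z$ be $L^1/H^1_0$, $\mathcal A^*$ or $(H^\infty)^*$. Then*

$$e(X,Z)\le\sqrt{2C_0/c}.$$

*Proof* By Lemma 2.11 and scaling, it suffices to consider $x_1,\dots,x_n\in X$ and $y_1,\dots,y_n\in Y$ with

$$C_0\|y_i-y_j\|^2\le\|x_i-x_j\|^2.$$

We must find a $\sqrt{2/c}$-Lipschitz mapping $F:X\to Y$ with $F(x_i)$ arbitrarily close to $y_i$. Take $B$ and $\xi$ from Theorem 2.1.

Let $J$ be the normalized duality mapping of $X$, and put

$$\Phi_{ij}=J(x_j-x_i)=-\Phi_{ji},\qquad\Phi_i(\nu)=\sum_j\nu_j\Phi_{ij},\qquad\Phi(\mu,\nu)=\sum_i\mu_i\Phi_i(\nu).$$

For $x\in X$, define

$$G_x(\mu,\nu)=\sum_i\big(\mu_i\|\Phi_i(\nu)\|^2-\nu_i\|\Phi_i(\mu)\|^2\big)+2\sum_{i,j}\mu_i\nu_j\langle x_i+x_j-2x,\Phi_{ij}\rangle,$$

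$$H_x(\mu,\nu)=G_x(\mu,\nu)+\xi(\nu,\mu)-\xi(\mu,\mu).$$

The bifunction $G_x$ is continuous, antisymmetric, and convex in $\nu$. By Lemma 2.1, GEP (1.1) for $(G_x,\xi)$ has a solution $\mu_x\in K$. Choose one solution for each $x$, and set $F(x)=B(\mu_x)$.

Write $\mu=\mu_x$. By (2.1), for $\nu\in K$ and $0<t<1$,

$$0\le H_x(\mu,(1-t)\mu+t\nu)\le tH_x(\mu,\nu)-ct(1-t)\sum_i\mu_i\|\Phi_i(\nu)-\Phi_i(\mu)\|^2.$$

Divide by $t$ and let $t\downarrow0$. Since $\Phi(\mu,\mu)=0$, Jensen's inequality gives

$$H_x(\mu,\nu)\ge c\|\Phi(\mu,\nu)\|^2.\tag{3.1}$$

Now take $\nu=\mu_{x'}$, and add (3.1) to its counterpart for $x'$. We get

$$2c\|\Phi(\mu,\nu)\|^2\le H_x(\mu,\nu)+H_{x'}(\nu,\mu)=4\langle x'-x,\Phi(\mu,\nu)\rangle-\Delta_\xi(\mu,\nu).$$

By Theorem 2.1(i),

$$\|F(x)-F(x')\|^2\le4\|x-x'\|\,\|\Phi(\mu,\nu)\|-2c\|\Phi(\mu,\nu)\|^2\le\frac2c\|x-x'\|^2.$$

It remains to check the prescribed values. For $\nu\in K$, Theorem 2.1(iii) gives

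$$H_{x_i}(\delta_i,\nu)=\|\Phi_i(\nu)\|^2+\sum_j\nu_j\big[\|x_i-x_j\|^2+\xi(\delta_j,\delta_i)-\xi(\delta_i,\delta_i)\big]\ge-\varepsilon.$$

Taking $\nu=\mu_{x_i}$ and adding $H_{x_i}(\nu,\delta_i)\ge0$, we obtain $\Delta_\xi(\nu,\delta_i)\le\varepsilon$. By (i) and (ii) of Theorem 2.1, $\|F(x_i)-y_i\|\le\sqrt\varepsilon+\varepsilon$. □

The same bifunction also handles metric domains.

**Theorem 3.2** *The space $L^1/H^1_0$ has metric Markov cotype 2. Consequently, for every metric space $\mathcal M$ of Markov type 2 and for $Z=L^1/H^1_0$, $\mathcal A^*$ or $(H^\infty)^*$,*

$$e(\mathcal M,Z)\le C\,M_2(\mathcal M).$$

*Proof* Fix $A,\pi,t$ and $y_1,\dots,y_n\in Y$. Write $\mathcal E_s=\mathcal E_s(y)$ and $\bar{\mathcal E}=t^{-1}\sum_{s=1}^t\mathcal E_s$. If $\bar{\mathcal E}=0$, then (2.2) holds with $z_i=y_i$. Assume now that $\bar{\mathcal E}>0$.

Let $\mu^i\in K$ be the rows of the stochastic matrix

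$$(I+t(I-A))^{-1}=\frac1{t+1}\sum_{s\ge0}\Big(\frac t{t+1}\Big)^sA^s.$$

They satisfy $\mu^i-\delta_i+t\sum_ja_{ij}(\mu^i-\mu^j)=0$. Take $B$ and $\xi$ from Theorem 2.1. Reversibility and the linearity of $\xi$ in its first variable give

$$\sum_i\pi_i\Delta_\xi(\mu^i,\delta_i)+\frac t2\sum_{i,j}\pi_ia_{ij}\Delta_\xi(\mu^i,\mu^j)=\sum_i\pi_i\big[\xi(\delta_i,\delta_i)-\xi(\mu^i,\delta_i)\big].\tag{3.2}$$

By Theorem 2.1(iii), the right side is at most

$$\varepsilon+\frac{C_0}{t+1}\sum_{s\ge1}\Big(\frac t{t+1}\Big)^s\mathcal E_s.$$

The sequence $\sqrt{\mathcal E_s}$ is subadditive. Averaging $\mathcal E_t\le2\mathcal E_l+2\mathcal E_{t-l}$ over $1\le l\le t$ gives $\mathcal E_t\le4\bar{\mathcal E}$. Hence $\mathcal E_{kt+l}\le8k^2\bar{\mathcal E}+2\mathcal E_l$. Since $(t/(t+1))^t\le1/2$, the right side of (3.2) is at most

$$\varepsilon+C_0\bar{\mathcal E}\sum_{k\ge0}2^{-k}(8k^2+2)=\varepsilon+52C_0\bar{\mathcal E}.$$

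Put $z_i=B(\mu^i)$ and take $\varepsilon$ small. Assertions (i) and (ii) of Theorem 2.1 give (2.2) with an absolute constant. The extension statement follows from Lemmas 2.2 and 2.11. □

We record two consequences. In both, $Z$ is any of $L^1/H^1_0$, $\mathcal A^*$ and $(H^\infty)^*$.

**Corollary 3.1** *We have $e(\mathcal H,Z)\le C$ for every Hilbert space $\mathcal H$, and $e(L^p,Z)\le C\sqrt{p-1}$ for $2\le p<\infty$.*

*Proof* Use $c=1$ and $c=1/(p-1)$ in Theorem 3.1. □

**Corollary 3.2** *Every $\frac12$-Hölder mapping from a subset of an arbitrary metric space into $Z$ extends to the whole space, with Hölder constant increased by at most an absolute factor. In particular, the closed unit ball of $Z$ is a $\frac12$-Hölder retract of every metric space that contains it isometrically.*

*Proof* By the triangle inequality, $(\mathcal M,\sqrt d)$ has Markov type 2 with constant 1, so Theorem 3.2 applies. The inclusion of the unit ball into $Z$ is $\frac12$-Hölder. Extend it, and compose with the radial retraction onto the ball. □

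**Remark 3.1** Theorem 3.2 implies Bourgain's theorem that $Y$ has cotype 2. Given $v_1,\dots,v_n\in Y$, apply (2.2) to the simple random walk on $\mathbb Z_{2m}^n$ and the points $y_x=\sum_l|x_l|v_l$, where $|x_l|$ is the distance to $0$ in the cycle.

Let $X_t$ be a sum of $t$ independent vectors, each chosen uniformly from $\pm v_1,\dots,\pm v_n$. As $m\to\infty$, the upper limit of the right side of (2.2) is at most $N_2^2\,\mathbb E\|X_t\|^2$. In particular, $\mathbb E\|y_x-z_x\|^2$ stays bounded.

Since $\mathbb E\|y_{x+me_l}-y_x\|\ge m\|v_l\|/2$, the triangle inequality gives $\mathbb E\|z_{x+e_l}-z_x\|\ge\|v_l\|/2-o(1)$. Thus

$$\frac t{4n}\sum_l\|v_l\|^2\le N_2^2\,\mathbb E\|X_t\|^2.$$

Letting $t\to\infty$ and using the central limit theorem gives Gaussian cotype 2, which is equivalent to cotype 2.

## 4 Conclusion

Finite subsets of $L^1/H^1_0$ admit skew-symmetric bifunctions whose defect controls a nonlinear center, with a constant independent of the number of points. For Lipschitz extension, this property replaces uniform convexity of the target. It yields extension into $L^1/H^1_0$, $\mathcal A^*$ and $(H^\infty)^*$ from subsets of Hilbert spaces, 2-uniformly smooth Banach spaces and metric spaces of Markov type 2. We have not tried to optimize the constants. The argument uses outer functions and the corona theorem on the disc, and it gives no result for several complex variables or for noncommutative Hardy quotients.
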